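# Worst-Case Lower Bounds for Learned Inducing Features in Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenfunction inducing features depend on a reference measure that can be optimized after the outputs are seen. Optimized inducing points are a special case. We bound what this optimization can gain for fixed hyperparameters and worst-case outputs with $\|\mathbf y\|^2\le N$. For any inputs on the real line, with the squared exponential or a half-integer Matérn kernel, $M$ learned features incur at least one eighth of the KL-divergence of the best $4M$ fixed features. They give convergence only if $(1+o(1))M$ fixed features do. For Matérn kernels with $\nu>D/2$ and an input density bounded above and below on $[0,1]^D$, learned features give convergence exactly when $M\gg N^{2D/(2\nu+D)}$. The comparison on the line fails in the plane: with the squared exponential kernel and well-separated collinear inputs, two learned features approximate any posterior mean.

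## 1. Introduction

The sparse variational approximation of Titsias (2009) summarizes a Gaussian process posterior with $M$ inducing features. Burt et al. (2018) introduced features built from the eigenfunctions of the kernel under a reference measure $\mu$. For the squared exponential kernel, Gaussian inputs and a wide enough Gaussian $\mu$, they showed that $O(\log N)$ features make the KL-divergence to the posterior vanish whenever $\|\mathbf y\|^2=O(N)$. They also noted that $\mu$ may be optimized as a variational parameter. This is an infinite-dimensional freedom, and features chosen after seeing $\mathbf y$ need only approximate one posterior mean. One might therefore expect far fewer features to suffice.

In this work, we determine how much is gained in the worst case over $\mathbf y$, with the hyperparameters held fixed. Our main result is a non-asymptotic lower bound for the squared exponential and half-integer Matérn kernels on the line. It holds for all inputs, and a single output vector defeats every reference measure. We then give an explicit constant in the $\log N$ rate for Gaussian inputs, and the exact Matérn threshold for densely sampled cubes when $\nu>D/2$. Finally, we construct an example showing that the main result does not extend to the plane.

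## 2. Bounds on the KL-Divergence for Fixed Features

Let $k$ be a continuous stationary kernel on $\mathbb R^D$ with variance $v$ and reproducing kernel Hilbert space $\mathcal H$. Write $k_x=k(x,\cdot)$, and let $\sigma^2$ be the noise variance. Define $Sg=(g(x_i))_{i=1}^N$, so that $\mathbf K_{f,f}=SS^*$. This matrix has orthonormal eigenvectors $\mathbf w_j$ and eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$, with $\gamma_j=0$ for $j>N$. The posterior mean is
$$m_{\mathbf y}=S^*(\mathbf K_{f,f}+\sigma^2\mathbf I)^{-1}\mathbf y .$$

Features $u_1,\dots,u_M$ enter only through the span $V\subset\mathcal H$ of the functions $\operatorname{cov}(u_m,f(\cdot))$. Put $\mathbf Q_{f,f}=SP_VS^*$, where $P_V$ is the orthogonal projection onto $V$. The KL-divergence from the optimal approximation to the posterior is the gap in the evidence lower bound (Matthews et al., 2016):
$$KL(\mathbf y,V)=\log\frac{\mathcal N(\mathbf y;0,\mathbf K_{f,f}+\sigma^2\mathbf I)}{\mathcal N(\mathbf y;0,\mathbf Q_{f,f}+\sigma^2\mathbf I)}+\frac{\operatorname{tr}(\mathbf K_{f,f}-\mathbf Q_{f,f})}{2\sigma^2}. \tag{1}$$

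The best guarantee for arbitrary linear features chosen before seeing $\mathbf y$ is
$$\mathsf{Fix}_M=\inf_{\dim V\le M}\ \sup_{\|\mathbf y\|^2\le N}KL(\mathbf y,V).$$
To compute it, define
$$\|g\|_*^2=\|g\|_{\mathcal H}^2+\sigma^{-2}\|Sg\|^2,\qquad \psi(\gamma)=\tfrac12\left(\gamma/\sigma^2-\log(1+\gamma/\sigma^2)\right),$$
and
$$\Delta_M=\frac{N\gamma_{M+1}}{2\sigma^2(\gamma_{M+1}+\sigma^2)},\qquad \mathcal C_M=\sum_{j>M}\psi(\gamma_j).$$

**Lemma 1** *If $\dim V\le M$, then*
$$KL(\mathbf y,V)=\tfrac12\operatorname{dist}_*(m_{\mathbf y},V)^2+\mathcal C(V), \tag{2}$$
*where $\mathcal C(V)$ does not depend on $\mathbf y$ and $\mathcal C_M\le\mathcal C(V)\le\mathcal C_0$. Moreover, $\mathsf{Fix}_M=\Delta_M+\mathcal C_M$, and this is attained by the eigenvector features $V=\operatorname{span}\{S^*\mathbf w_j\}_{j\le M}$.*

The ingredients of this lemma are known (Burt et al., 2020; Wild et al., 2021; Xun, 2026). Appendix A gives a short proof. Since $\psi(\gamma)\le\gamma/(2\sigma^2)$, for fixed $\sigma$ we have $\mathsf{Fix}_M\to0$ exactly when $N\gamma_{M+1}\to0$.

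## 3. Learned Features and Optimal Rate of Convergence

For a probability measure $\mu$ on $\mathbb R^D$, define $\mathcal K_\mu g=\int g(x)k_x\,d\mu(x)$ on $\mathcal H$. Let $\mathcal E_M$ consist of the spans of at most $M$ leading eigenfunctions of $\mathcal K_\mu$ with nonzero eigenvalues, where $\mu$ is arbitrary and ties are broken in any way. These are the spans of eigenfunction inducing features.

Taking $\mu$ uniform on $M$ points gives inducing points, and taking the empirical measure gives eigenvector features. The best guarantee for learned features,
$$\mathsf{Learn}_M=\sup_{\|\mathbf y\|^2\le N}\ \inf_{V\in\mathcal E_M}KL(\mathbf y,V),$$
is therefore at most $\mathsf{Fix}_M$. We prove a converse.

**Theorem 2** *Let $k$ be a squared exponential kernel on $\mathbb R$, or a Matérn kernel on $\mathbb R$ with $\nu\in\{\frac12,\frac32,\dots\}$. For all inputs, all hyperparameters and all $J\ge M\ge1$,*
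$$\mathsf{Learn}_M\ge\frac18\,\mathsf{Fix}_{4M}, \tag{3}$$
$$\mathsf{Learn}_M\ge\frac{J+1-M}{8(J+1)}\,\min\left\{\mathsf{Fix}_J,\frac1{4v}\right\}. \tag{4}$$

Section 4 explains the argument, and the full proof is in Appendix B. Applying (4) with $J=\lfloor(1+\sqrt{\mathsf{Learn}_M})M\rfloor$ gives the following.

**Corollary 3** *Fix one of these kernels, the noise variance, and any sequence of input sets in $\mathbb R$. If $\mathsf{Learn}_M\to0$ for some $M=M(N)$, then $\mathsf{Fix}_J\to0$ for some $J=(1+o(1))M$.*

### 3.1. Connection to Earlier Lower Bounds

Burt et al. (2020) proved $KL\ge\mathcal C_M$ for all outputs and features. This gives the order $(\log N)^D$ for the squared exponential kernel with Gaussian inputs, but leaves a gap for Matérn kernels. They note that a lower bound obtained by averaging over $\mathbf y$ would not cover inducing points trained on the outputs.

No argument based only on rank can do much better. If arbitrary linear features may depend on $\mathbf y$, then $M+1$ of them achieve $KL\le\mathcal C_M$ (Xun, 2026, Theorem 3.1). Xun also constructs data sets for a two-output model on which point evaluations are far more costly than linear features. Theorem 2 shows that, on the line, the mean term $\Delta_M$ reappears for every set of inputs, even when all reference measures are allowed.

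Our tools are classical: the oscillation theory of totally positive kernels (Gantmacher and Krein, 2002; Karlin, 1968), and the combination of sign changes with the Borsuk–Ulam theorem used in the theory of widths (Pinkus, 1985). Unlike the nonlinear widths of DeVore et al. (1989), our bound does not require the approximation to depend continuously on its target.

### 3.2. An Example: Squared Exponential Kernel

Let $k(x,x')=v\exp(-(x-x')^2/(2\ell^2))$, and let the inputs be i.i.d. $\mathcal N(0,s'^2)$. Under the reference measure $\mathcal N(0,s^2)$, the eigenvalues decay as $e^{-\theta(s)m}$, where
$$\theta(s)=2\operatorname{arsinh}\big(\ell/(2s)\big).$$
Taking $s=s'$ gives $\mathsf{Learn}_M\to0$ in probability once $M-2\log N/\theta(s')\to\infty$ (Burt et al., 2019, Theorem 1). The next result gives a nearly matching lower bound from i.i.d. binary outputs.

**Theorem 4** *Fix $v,\ell,\sigma$ and $s'$, and put $\theta_*=\theta(s'/\sqrt2)$. For each $N$ there is a conditional law of $y\in\{-1,1\}$ given $x$ such that, for i.i.d. data and with probability tending to one,*
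$$\inf_{V\in\mathcal E_M}KL(\mathbf y,V)\ge(\log N)^4\qquad\text{for all }M\le\frac{2\log N-6\log\log N}{\theta_*}.$$
*There is also one conditional law, independent of $N$, for which this holds along a subsequence.*

The proof is in Appendix C. Concavity of $\operatorname{arsinh}$ gives $\theta_*\le\sqrt2\,\theta(s')$. Learning $\mu$ therefore improves the constant $2/\theta(s')$ by a factor of at most $\sqrt2$, and this bound tends to $1$ as $\ell/s'\to\infty$. We do not compute the exact constant between these two values.

By comparison, $\mathcal C_M\to0$ in probability once $M-\log N/\theta(s')\to\infty$. The constant in Theorem 4 is thus at least $\sqrt2$ times any that follows from $KL\ge\mathcal C_M$.

### 3.3. An Example: Matérn Kernel

For densely sampled Matérn processes, a local argument works in every dimension.

**Theorem 5** *Fix $\sigma$ and a Matérn kernel on $\mathbb R^D$ with smoothness $\nu>0$. Let the inputs be i.i.d. from a density on $[0,1]^D$ that is bounded above and away from zero. There are $c_1,c_2>0$ such that, with probability tending to one, for all $1\le M\le N/\log^2N$,*
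$$c_1\min\{1,\,N^2M^{-1-2\nu/D}\}\le\mathsf{Learn}_M\le\mathsf{Fix}_M\le c_2N^2M^{-1-2\nu/D}.$$
*The lower bound holds even for outputs restricted to $[-1,1]^N$.*

The proof is in Appendix D. For $\nu>D/2$, it follows that $\mathsf{Learn}_M\to0$ in probability if and only if $M/N^{2D/(2\nu+D)}\to\infty$. The eigenvalue bound in that proof shows that $\mathcal C_M$ already vanishes for $M\gg N^{2D/(4\nu+D)}$. For the Matérn-$3/2$ kernel on an interval, the threshold is $N^{1/2}$, whereas $KL\ge\mathcal C_M$ cannot give more than $N^{2/7}$.

### 3.4. A Counterexample: Two Features in the Plane

Theorem 2 fails in two dimensions, even if the data lie on a line.

**Theorem 6** *Let $k(x,x')=v\exp(-\|x-x'\|^2/2)$ on $\mathbb R^2$, with $v\le1$ and $\sigma=1$. Let $N\ge2$ and $0<\epsilon\le\frac12$. Take $x_i=(i\Lambda,0)$ for an integer $\Lambda\ge c_0\sqrt{\log(N/\epsilon)}$, where $c_0$ is an absolute constant. For every $\mathbf y$ there is a $V\in\mathcal E_2$ with*
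$$\operatorname{dist}_*(m_{\mathbf y},V)^2\le3\epsilon^2\|\mathbf y\|^2 .$$
*If $\epsilon=1/N$ and $v=N^{-2/3}$, then*
$$\mathsf{Learn}_2=O(N^{-1/3})\qquad\text{and}\qquad\mathsf{Fix}_{N-1}\ge N^{1/3}/6 .$$
*In that case, for every $M<N/4$, some $\mathbf y$ with $\|\mathbf y\|^2=N$ forces $KL\ge N^{1/3}/48$ for all sets of $M$ inducing points in the plane.*

The proof is in Appendix E. The measure joins the positive coefficients of $m_{\mathbf y}$ by a comb above the line, and the negative coefficients by a comb below it. The small prior variance is needed only to make $\mathcal C(V)$ negligible. The measure has more than $N$ atoms, so the saving is in the number of features and not in computation. The example is related to the fact that sums of a few Laplace eigenfunctions can have many nodal domains in higher dimensions (Bérard et al., 2022).

## 4. Bounds on the Mean using Sign Changes

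Each kernel in Theorem 2 factors as
$$k(x,x')=\int G(x-u)G(x'-u)\,du .$$
For the squared exponential kernel, $G(t)\propto e^{-t^2/\ell^2}$. For the Matérn kernel, $G(t)\propto t^{\nu-1/2}e^{-\sqrt{2\nu}\,t/\ell}\,\mathbf 1_{t>0}$. Hence $Uk_x=G(x-\cdot)$ extends to an isometry $U:\mathcal H\to L^2(\mathbb R)$.

Sort the inputs, and define $U'g=\sigma^{-1}\sum_ig(x_i)\mathbf 1_{[i-1,i)}$. Then
$$\|g\|_*^2=\|Ug\|_2^2+\|U'g\|_2^2. \tag{5}$$
Let $Z_M\subset L^2(\mathbb R)$ be the set of functions having a version with fewer than $M$ sign changes. This means that there are no $M+1$ increasing points at which the values strictly alternate in sign.

**Lemma 7** *For the kernels of Theorem 2, if $g\in V\in\mathcal E_M$, then $Ug\in Z_M$ and $U'g\in Z_M$.*

This removes $\mu$ from the problem. It remains to find a posterior mean far from $Z_M$.

**Lemma 8** *Let $U_1,\dots,U_q$ be linear maps into $L^2(\mathbb R)$ from a real vector space of dimension $q(n-1)+1$. There is a nonzero $\mathbf y$ in this space such that, for all $l\le q$ and $M<n$,*
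$$\operatorname{dist}(U_l\mathbf y,Z_M)^2\ge\frac{n-M}{4n}\,\|U_l\mathbf y\|_2^2 .$$

Theorem 2 follows by applying Lemma 8 to a leading eigenspace of $\mathbf K_{f,f}$. Using both terms of (5) gives (3), and using only the first gives (4).

## Appendix A. Proof of Lemma 1

**Proof** Consider the quadratic $\|g\|_{\mathcal H}^2+\sigma^{-2}\|\mathbf y-Sg\|^2$. Its minimum over $V$ is $\mathbf y^T(\mathbf Q_{f,f}+\sigma^2\mathbf I)^{-1}\mathbf y$. Its minimum over $\mathcal H$ is $\mathbf y^T(\mathbf K_{f,f}+\sigma^2\mathbf I)^{-1}\mathbf y$, and its excess over this minimum is $\|g-m_{\mathbf y}\|_*^2$.

Substituting in (1) gives (2) with $\mathcal C(V)=\sum_j(\psi(\gamma_j)-\psi(q_j))$, where $q_j$ are the ordered eigenvalues of $\mathbf Q_{f,f}$. The bounds on $\mathcal C(V)$ follow because $\psi$ is increasing, $0\le q_j\le\gamma_j$, and $q_j=0$ for $j>M$.

The functions $S^*\mathbf w_j$ are orthogonal in both norms. For $\mathbf y=\sum_ja_j\mathbf w_j$,
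$$\|m_{\mathbf y}\|_{\mathcal H}^2=\sum_j\frac{a_j^2\gamma_j}{(\gamma_j+\sigma^2)^2},\qquad\|m_{\mathbf y}\|_*^2=\sum_j\frac{a_j^2\gamma_j}{\sigma^2(\gamma_j+\sigma^2)}. \tag{6}$$
Eigenvector features remove the first $M$ terms, so their worst case is $\Delta_M+\mathcal C_M$.

Conversely, suppose $\gamma_{M+1}>0$ and $\dim V\le M$. Some $\mathbf y\in\operatorname{span}\{\mathbf w_j\}_{j\le M+1}$ with $\|\mathbf y\|^2=N$ has $m_{\mathbf y}$ orthogonal to $V$ in the $*$-inner product. By (6), its divergence is at least $\Delta_M+\mathcal C_M$. ■

## Appendix B. Proof of Theorem 2

**Proof of Lemma 7** We adapt the exterior-power argument of Gantmacher and Krein to an arbitrary measure. We may assume $\dim V=M$. Let $e_1,\dots,e_M$ be orthonormal eigenfunctions of $\mathcal K_\mu$ spanning $V$, and let $\lambda_*>0$ be the product of their eigenvalues.

Let $\Omega=\{\mathbf u\in\mathbb R^M:u_1<\dots<u_M\}$. We use the identity
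$$\int_\Omega\det[f_i(u_j)]\det[g_i(u_j)]\,d\rho^{\otimes M}(\mathbf u)=\det\Big[\int f_ig_j\,d\rho\Big]. \tag{7}$$
For $\mathbf x,\mathbf u\in\Omega$, put $\Gamma_{\mathbf x}(\mathbf u)=\det[G(x_i-u_j)]$. Gaussian densities and gamma densities of integer shape are Pólya frequency functions, which means that $\Gamma_{\mathbf x}(\mathbf u)\ge0$. For the Gaussian, the inequality is always strict (Karlin, 1968). For the gamma density, it is strict when $u_1<x_1<u_2<\dots<u_M<x_M$, because the matrix is then triangular with positive diagonal.

By (7), the $M$th exterior power of $U\mathcal K_\mu U^*$ acts on $L^2(\Omega)$ as
$$\mathcal T=\int_\Omega\Gamma_{\mathbf x}\otimes\Gamma_{\mathbf x}\,d\mu^{\otimes M}(\mathbf x).$$
Its largest eigenvalue is $\lambda_*$, with eigenfunction $W(\mathbf u)=\det[Ue_i(u_j)]$.

*The function $W$ has one sign.* Since $\Gamma_{\mathbf x}\ge0$, we have $\langle|W|,\mathcal T|W|\rangle\ge\langle W,\mathcal TW\rangle$. Thus $|W|$ is also a top eigenfunction, and the positive and negative parts satisfy $\mathcal TW_\pm=\lambda_*W_\pm$.

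The functions $a_\pm(\mathbf x)=\langle\Gamma_{\mathbf x},W_\pm\rangle$ are continuous and nonnegative. They satisfy
$$\int_\Omega a_+a_-\,d\mu^{\otimes M}=\lambda_*\langle W_+,W_-\rangle=0,$$
$$\lambda_*a_\pm(\mathbf x)=\int_\Omega\langle\Gamma_{\mathbf x},\Gamma_{\mathbf x'}\rangle\,a_\pm(\mathbf x')\,d\mu^{\otimes M}(\mathbf x').$$

Let $\Sigma=\Omega\cap(\operatorname{supp}\mu)^M$, and suppose $\mathbf x,\mathbf x'\in\Sigma$ differ in only one coordinate. An open set of vectors $\mathbf u$ interlaces both, so $\langle\Gamma_{\mathbf x},\Gamma_{\mathbf x'}\rangle>0$. By continuity and the second identity, $a_\pm(\mathbf x')>0$ implies $a_\pm(\mathbf x)>0$.

Any two points of $\Sigma$ are joined by such moves: lower each to their coordinatewise minimum, working from left to right. Each of $a_\pm$ is therefore either positive throughout $\Sigma$ or zero throughout $\Sigma$. By the first identity one of them vanishes, and then the corresponding $W_\pm=\lambda_*^{-1}\mathcal TW_\pm$ vanishes. After changing the sign of $e_1$ if necessary, $W\ge0$. By (7), also
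$$\det[e_i(x_j)]=\langle\Gamma_{\mathbf x},W\rangle\ge0\qquad\text{for all }\mathbf x\in\Omega.$$

*From determinants to sign changes.* Suppose $f_1,\dots,f_M\in L^2(\mathbb R)$ are linearly independent and $\det[f_i(u_j)]\ge0$ almost everywhere on $\Omega$. Let $p_\tau$ be the centred Gaussian density with variance $\tau$. By (7) and strict total positivity, $\det[(p_\tau*f_i)(u_j)]>0$ everywhere on $\Omega$.

For any nonzero combination $f$ of the $f_i$, the function $p_\tau*f$ thus has at most $M-1$ zeros. As $\tau\to0$ it converges to $f$ at every Lebesgue point. So $f$ cannot alternate strictly at $M+1$ Lebesgue points.

Apply this to the functions $Ue_i$, and to the continuous functions $e_i=G*Ue_i\in L^2(\mathbb R)$. Both $Ug$ and $g$ have fewer than $M$ sign changes, and hence so does $U'g$. ■

The following count is used here and in Appendix C.

**Lemma 9** *Let $I_1<\dots<I_n$ be disjoint intervals, and suppose $\int_{I_j}((-1)^jF)_+^2\ge w$ for every $j$. Then $\operatorname{dist}(F,Z_M)^2\ge(n-M)w/2$.*

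**Proof** Let $g$ have fewer than $M$ sign changes. Call $I_j$ bad if $(-1)^jg\le0$ throughout $I_j$, and suppose $b$ intervals are bad. At least $n-1-2b$ adjacent pairs contain no bad interval, and each such pair contributes a sign change. Hence $b\ge(n-M)/2$. Each bad interval contributes at least $w$ to $\|F-g\|_2^2$. ■

**Proof of Lemma 8** For nonzero $F\in L^2(\mathbb R)$, divide $\mathbb R$ into consecutive intervals $I_1,\dots,I_n$ on which $F^2$ has equal integrals. Put $s_j(F)=\int_{I_j}F|F|$ and $s_j(0)=0$. Each $s_j$ is odd.

To check continuity, let $u_j$ and $u_j'$ be the $j$th division points for $F$ and $\tilde F$. Then $|\int_{u_j}^{u_j'}F^2|\le2\|F^2-\tilde F^2\|_1$, so
$$\Big|\int_{-\infty}^{u_j}F|F|-\int_{-\infty}^{u_j'}\tilde F|\tilde F|\Big|\le3\,\big\|F|F|-\tilde F|\tilde F|\big\|_1 .$$
Thus $s_j$ is continuous on $L^2(\mathbb R)$ and does not depend on the choice of division points.

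By the Borsuk–Ulam theorem, the $q(n-1)$ odd continuous functions $s_j(U_l\mathbf y)+s_{j+1}(U_l\mathbf y)$ have a common zero on the unit sphere. At this zero, each $F=U_l\mathbf y$ satisfies $s_j(F)=(-1)^js$ for some $s$. Since $Z_M=-Z_M$, we may assume $s\ge0$. Then
$$\int_{I_j}((-1)^jF)_+^2=\frac12\Big(\frac{\|F\|_2^2}{n}+s\Big)\ge\frac{\|F\|_2^2}{2n},$$
and Lemma 9 applies. ■

**Proof of Theorem 2** For (3), we may assume $\gamma_{4M-1}>0$, since otherwise $\mathsf{Fix}_{4M}=0$. Apply Lemma 8 on $\operatorname{span}\{\mathbf w_j\}_{j\le4M-1}$, with $n=2M$ and the two maps $\mathbf y\mapsto Um_{\mathbf y}$ and $\mathbf y\mapsto U'm_{\mathbf y}$. Scale the resulting vector so that $\|\mathbf y\|^2=N$. By Lemma 7, (5) and (6), every $V\in\mathcal E_M$ satisfies
$$\tfrac12\operatorname{dist}_*(m_{\mathbf y},V)^2\ge\tfrac1{16}\|m_{\mathbf y}\|_*^2\ge\tfrac18\Delta_{4M}. \tag{8}$$
Adding $\mathcal C(V)\ge\mathcal C_{4M}$ proves (3).

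For (4), we may likewise assume $\gamma_{J+1}>0$. Apply Lemma 8 on $\operatorname{span}\{\mathbf w_j\}_{j\le J+1}$, with $n=J+1$ and only the first map. Again scale so that $\|\mathbf y\|^2=N$. For $j\le J+1$,
$$\frac{N\gamma_j}{(\gamma_j+\sigma^2)^2}\ge\begin{cases}\Delta_J&\text{if }\gamma_j\le\sigma^2,\\ N/(4\gamma_j)\ge1/(4v)&\text{if }\gamma_j>\sigma^2,\end{cases}$$
where we used $\gamma_j\le\operatorname{tr}\mathbf K_{f,f}=Nv$. By (6), every $V\in\mathcal E_M$ then satisfies
$$KL(\mathbf y,V)\ge\frac{J+1-M}{8(J+1)}\min\Big\{\Delta_J,\frac1{4v}\Big\}+\mathcal C_J,$$
which implies (4). ■

## Appendix C. Proof of Theorem 4

Write $L=\log N$ and $J=\lfloor(2L-6\log L)/\theta_*\rfloor$. Implicit constants depend only on the fixed parameters. Put
$$a=\frac1{2s'^2},\qquad b=\frac1{2\ell^2},\qquad c=\sqrt{a^2+2ab},$$
so that $a/c=\tanh(\theta_*/2)$.

The input density is $p\propto e^{-ax^2}$. We use the eigensystem of the narrower Gaussian density $q\propto p^2$. For $m\ge0$, it is (Rasmussen and Williams, 2006)
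$$\lambda_m=v(1-e^{-\theta_*})e^{-\theta_*m},\qquad\phi_m(x)=(\pi c/a)^{1/4}e^{ax^2}h_m(\sqrt{2c}\,x),$$
where $h_m$ are the orthonormal Hermite functions. The functions $e_m=\sqrt{\lambda_m}\phi_m$ are orthonormal in $\mathcal H$.

Set $f_J(x)=h_J(\sqrt{2c}\,x)$. Cramér's inequality gives $|f_J|\le1$. Also $f_Jp=\beta\phi_Jq$ for a constant $\beta>0$, so
$$\mathbb E[f_J(x)k_x]=\beta\sqrt{\lambda_J}\,e_J. \tag{9}$$

**Lemma 10** *If $V\in\mathcal E_M$ and $M\le J$, then $\operatorname{dist}_{\mathcal H}(e_J,V)^2\gtrsim1/J$.*

**Proof** Each $Ue_m$ is a multiple of the convolution of $\phi_mq$ with a Gaussian. It is therefore a polynomial of degree at most $m$ times $e^{-\omega u^2/2}$, for some $\omega>0$ independent of $m$. Orthonormality forces $Ue_m(u)=\pm\omega^{1/4}h_m(\sqrt\omega\,u)$. By Lemmas 7 and 9, it suffices to show that $\int h_J^2\gtrsim1/J$ over each of the $J+1$ nodal intervals of $h_J$.

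Write $h=h_J$ and $E=2J+1$, so that $h''=-(E-u^2)h$. Let $u_0$ maximize $|h|$ on a nodal interval, and assume $h(u_0)>0$. On $[\sqrt E,\infty)$, the function $hh'$ increases strictly to zero. By symmetry it follows that $|u_0|<\sqrt E$.

Sonin's function $h^2+h'^2/(E-u^2)$ has derivative $2uh'^2/(E-u^2)^2$ (Szegő, 1975). Hence
$$h(u_0)^2\ge h(0)^2+h'(0)^2/E\gtrsim J^{-1/2},$$
where we used $h_{2n}(0)^2=\pi^{-1/2}4^{-n}\binom{2n}n$ and $h_{2n+1}'(0)^2=(4n+2)h_{2n}(0)^2$.

On the nodal interval, $h''\ge-Eh(u_0)$. Thus $h\ge h(u_0)/2$ whenever $|u-u_0|\le E^{-1/2}$, and these points lie in the interval. Integrating proves the claim. ■

**Proof of Theorem 4** We prove the bound for every law of $y\in\{-1,1\}$ with
$$\mathbb E[y\mid x]=g(x)+\eta f_J(x)+r(x),$$
where
$$\|g\|_{\mathcal H}\le L,\qquad\|g\|_\infty\le1,\qquad L^{-1/4}\le\eta\le1,\qquad\|r\|_\infty\le1/N. \tag{10}$$
The first assertion is the case $g=r=0$ and $\eta=1$.

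Let $T=S^*S$, so that $m_{\mathbf y}=(T+\sigma^2)^{-1}S^*\mathbf y$. Let $\xi$ be the sum $\sum_i(y_i-g(x_i))k_{x_i}$ minus its expectation. Put $R=\eta\beta N\sqrt{\lambda_J}/\sigma^2$, which is of order $\eta L^3$. By (9),
$$m_{\mathbf y}-Re_J=(T+\sigma^2)^{-1}\big(Tg+N\,\mathbb E[r(x)k_x]-RTe_J+\xi\big). \tag{11}$$
The first two terms contribute at most $L+\sqrt v/\sigma^2$ to the $\mathcal H$-norm.

*The third term.* Its contribution is at most $R\langle e_J,Te_J\rangle^{1/2}/(2\sigma)$. For any fixed $\tau>0$, Mehler's formula gives
$$h_J(u)^2\lesssim e^{\tau J}e^{-u^2\tanh(\tau/2)}.$$
Since $2\tanh(\theta_*/4)>\tanh(\theta_*/2)=a/c$, we can fix $\tau<\theta_*/2$ with $2c\tanh(\tau/2)>a$. Then
$$\mathbb E\langle e_J,Te_J\rangle\lesssim N\lambda_J\int h_J(\sqrt{2c}\,x)^2e^{ax^2}dx\lesssim Ne^{-(\theta_*-\tau)J}=N^{2\tau/\theta_*-1+o(1)}.$$
The exponent is negative, so this contribution tends to zero in probability.

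*The fourth term.* We use an effective-dimension argument, as in Caponnetto and De Vito (2007). Let $\bar T=\mathbb ET$, $\zeta=L^2$ and $W=(\bar T+\zeta)^{-1/2}$. The eigenvalues under $p$ decay geometrically, so $d=\operatorname{tr}(W\bar TW)=O(L)$. By independence,
$$\mathbb E\|W\xi\|^2\le4d,\qquad\mathbb E\|W(T-\bar T)W\|_{HS}^2\le N\,\mathbb E\|Wk_x\|^4\le vd/\zeta .$$
With probability $1-O(1/L)$, we therefore have $\|W\xi\|\le L$ and $T+\zeta\succeq(\bar T+\zeta)/2$. On this event, for $\zeta\ge\sigma^2$,
$$\|(T+\sigma^2)^{-1}\xi\|^2\le\frac{\zeta}{\sigma^4}\langle\xi,(T+\zeta)^{-1}\xi\rangle\le\frac{2L^4}{\sigma^4}.$$

So (11) has norm $O(L^2)$ with probability tending to one. By Lemma 10, the distance from $Re_J$ to every $V\in\mathcal E_J$ is at least a constant times $\eta L^{5/2}\ge L^{9/4}$. Lemma 1 now gives $KL\gtrsim L^{9/2}$, which exceeds $L^4$ for large $N$. All estimates are uniform over (10).

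*A single law.* The space $\mathcal H$ contains every function with a smooth, compactly supported Fourier transform, so it is dense in $C_0(\mathbb R)$. Start with $\eta_1=1/4$. At step $j$:

1. Choose $N_j>N_{j-1}$ with $\|g_1+\dots+g_{j-1}\|_{\mathcal H}\le\log N_j$ and $\eta_j\ge(\log N_j)^{-1/4}$.
2. Choose $g_j\in\mathcal H$ with $\|g_j-\eta_jf_{J(N_j)}\|_\infty\le\min\{\eta_j,1/(2N_j)\}$.
3. Set $\eta_{j+1}=\min\{\eta_j/2,\,1/(8N_j)\}$.

Then $\sum_j\|g_j\|_\infty\le1$ and $\sum_{i>j}\|g_i\|_\infty\le1/(2N_j)$. The law with $\mathbb E[y\mid x]=\sum_jg_j(x)$ satisfies (10) at every $N_j$. ■

## Appendix D. Proof of Theorem 5

The space $\mathcal H$ is the Sobolev space of order $r=\nu+D/2$, with an equivalent norm (Wendland, 2005). Let $\Pi$ be the polynomials of degree less than $r$, and let $P=\dim\Pi$. We use three standard facts.

* **Local approximation.** Let $Q$ be a cube of side $h\le1$, and let $\Pi_Q$ be the $L^2(Q)$ projection onto $\Pi$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding give $\|g-\Pi_Qg\|_{L^\infty(Q)}\lesssim h^\nu|g|_{r,Q}$. The Sobolev seminorms satisfy $\sum_Q|g|_{r,Q}^2\lesssim\|g\|_{\mathcal H}^2$ for non-overlapping cubes.
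* **Bump functions.** Fix a smooth compactly supported $\chi$. For $h\le1$ and disjoint supports, $\|\sum_ja_j\chi((\cdot-z_j)/h)\|_{\mathcal H}^2\lesssim h^{-2\nu}\sum_ja_j^2$. This follows by interpolating between integer orders.
* **Counts.** With probability tending to one, every axis-parallel cube in $[0,1]^D$ of volume at least $(\log N)^{3/2}/N$ contains a number of inputs comparable to $N$ times its volume. This follows from Chernoff's inequality on dyadic cubes. We work on this event.

**Upper bound** Partition $[0,1]^D$ into $n^D$ equal cubes, where $n$ is the largest integer with $Pn^D\le M$. On the subspace where every $\Pi_Qg$ vanishes, which has codimension at most $M$,
$$\|Sg\|^2\lesssim Nn^{-D-2\nu}\|g\|_{\mathcal H}^2 .$$
Thus $\gamma_{M+1}\lesssim NM^{-1-2\nu/D}$. For $M<P$ the same bound follows from $\gamma_1\le Nv$. Lemma 1 gives the upper bound.

**Lower bound** Sorting cubes by their $\mu$-mass follows the spirit of Birman and Solomyak (1967). Choose $2M$ cubes of side $\delta\asymp M^{-1/D}$ whose concentric doubles do not overlap and lie in $[0,1]^D$. Split each into $A^D$ cells of side $h=\delta/A$. The integer $A$ is fixed below, and until then implicit constants do not depend on it.

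Inside the unit cube, fix small disjoint closed cubes $B_0,\dots,B_P$ such that any points $\xi_j\in B_j$, $1\le j\le P$, are unisolvent for $\Pi$, with uniformly bounded Lagrange polynomials $l_j$. Small neighbourhoods of a unisolvent set have this property. Fix a smooth $0\le\chi\le1$, supported in the open unit cube, that equals $1$ on $B_0$ and $0$ on the other $B_j$. Rescale this configuration to every cell.

For large $N$, each cell contains $n_0\asymp Nh^D$ disjoint tuples of inputs $(\xi_0,\dots,\xi_P)$ with $\xi_j\in B_j$. Define $\boldsymbol\alpha\in\mathbb R^N$ to be $1$ at each $\xi_0$, $-l_j(\xi_0)$ at each $\xi_j$, and zero elsewhere. Then $\|\boldsymbol\alpha\|_\infty\lesssim1$, and the functional defined by each tuple annihilates $\Pi$. Local approximation and the Cauchy–Schwarz inequality show that $F=S^*\boldsymbol\alpha$ satisfies
$$\|F\|_{\mathcal H}\lesssim\Theta:=n_0h^\nu(MA^D)^{1/2}.$$

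Now fix $\mu$ and its span $V\in\mathcal E_M$. Let $w$ be the $M$th largest $\mu$-mass among the $2M$ cubes. Take bumps equal to one on each of the $M$ heaviest cubes and supported in their doubles. By the min-max principle, the $M$th eigenvalue of $\mathcal K_\mu$ is at least a constant times $w\delta^{2\nu}$.

Let $g$ be the sum of the rescaled copies of $\chi$ over all cells in the other $M$ cubes. Then $\langle g,\mathcal K_\mu g\rangle=\int g^2d\mu\le Mw$, so
$$\|P_Vg\|_{\mathcal H}^2\lesssim M\delta^{-2\nu}.$$
This also holds when $w=0$, since $g$ is then orthogonal to the range of $\mathcal K_\mu$. Moreover,
$$\langle F,g\rangle=n_0MA^D,\qquad\|F\|_{\mathcal H}\|P_Vg\|_{\mathcal H}\lesssim A^{-\nu-D/2}\langle F,g\rangle,\qquad\|g\|_{\mathcal H}\lesssim h^{-\nu}(MA^D)^{1/2}.$$
Fix $A$ large enough that the middle quantity is at most $\langle F,g\rangle/2$. Then
$$\operatorname{dist}_{\mathcal H}(F,V)\ge\frac{\langle F,g-P_Vg\rangle}{\|g\|_{\mathcal H}}\gtrsim\Theta,\qquad\Theta^2\asymp N^2M^{-1-2\nu/D}.$$

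Finally, take $\mathbf y=\rho(SF+\sigma^2\boldsymbol\alpha)$, where $\rho$ is a small constant times $\min\{1,1/\Theta\}$. This vector does not depend on $\mu$. It lies in $[-1,1]^N$, because $\|F\|_\infty\le\sqrt v\|F\|_{\mathcal H}$. Its posterior mean is $\rho F$, so Lemma 1 gives $KL(\mathbf y,V)\gtrsim\min\{1,\Theta^2\}$. ■

## Appendix E. Proof of Theorem 6

We first show that every $\boldsymbol\alpha\in\mathbb R^N$ admits a $V\in\mathcal E_2$ with
$$\operatorname{dist}_{\mathcal H}(S^*\boldsymbol\alpha,V)\le\epsilon\sqrt v\,\|\boldsymbol\alpha\|. \tag{12}$$
By scaling, assume $v=1$ and $\|\boldsymbol\alpha\|=1$.

*The measure.* Let $X_+$ consist of the integer points on the segment $[\Lambda,N\Lambda]\times\{\Lambda\}$ and on the segments $\{i\Lambda\}\times[0,\Lambda]$ for which $\alpha_i\ge0$. Define $X_-$ in the same way below the axis, using the indices with $\alpha_i<0$. Each comb has at most $n=2N\Lambda$ points and is connected by unit steps. The two combs are at distance at least $\Lambda$.

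Put $\eta=\epsilon/(4n)$. Give $x_i$ the weight $\rho_{x_i}=\eta+|\alpha_i|$, and give every other point $z$ of the combs the weight $\rho_z=\eta$. The functions $g_\pm=\sum_{z\in X_\pm}\rho_zk_z$ satisfy
$$\|g_+-g_--S^*\boldsymbol\alpha\|_{\mathcal H}\le2n\eta=\epsilon/2. \tag{13}$$
For $z\in X_\pm$, define
$$\mu_z=\rho_z/g_\pm(z)\le1,\qquad\pi_z=\rho_zg_\pm(z).$$
Let $\mu=\sum_z\mu_z\delta_z$. Normalizing $\mu$ does not change its eigenspaces.

Define $\Phi\mathbf w=\sum_z\sqrt{\mu_z}\,w_zk_z$, so that $\mathcal K_\mu=\Phi\Phi^*$. The matrix $\mathbf B=\Phi^*\Phi$ has entries $\sqrt{\mu_z\mu_{z'}}\,k(z,z')$. Let $\mathbf B_0$ be obtained by deleting the entries between different combs. Then
$$\|\mathbf B-\mathbf B_0\|\le\kappa:=ne^{-\Lambda^2/2}.$$

*The spectral gap.* We use the ground-state transform. For a vector $w_z=\sqrt{\pi_z}f_z$ supported on one comb,
$$\mathbf w^T(\mathbf I-\mathbf B_0)\mathbf w=\frac12\sum_{z,z'}\rho_z\rho_{z'}k(z,z')(f_z-f_{z'})^2,$$
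where the sum is over that comb. Constant $f$ therefore gives the top eigenvalue $1$.

If $\sum_z\pi_zf_z=0$, then $\max f-\min f\ge\max|f|$. Along a path of at most $n$ unit steps between the extremes, the right side is at least $\eta^2\max_zf_z^2/(2n)$. On each comb, $\sum_z\pi_z\le(\sum_z\rho_z)^2\le4N$, so $\|\mathbf w\|^2\le4N\max_zf_z^2$. Hence $\mathbf B_0$ has eigenvalue $1$ twice, and all its other eigenvalues are at most $1-\delta$, where $\delta=\eta^2/(8Nn)$.

*The approximation.* We have $\kappa/\delta=128Nn^4\epsilon^{-2}e^{-\Lambda^2/2}$. For a large enough absolute constant $c_0$, this is at most $\epsilon/(4\sqrt{8N})$. In particular, the third eigenvalue of $\mathbf B$ is at most $1-\delta/2$.

Let $w_z=\pm\sqrt{\pi_z}$ on $X_\pm$. Then $\mathbf B_0\mathbf w=\mathbf w$, $\|\mathbf w\|^2\le8N$ and $\Phi\mathbf w=g_+-g_-$. The component $\mathbf w^\perp$ orthogonal to the two leading eigenvectors of $\mathbf B$ satisfies
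$$\|\Phi\mathbf w^\perp\|_{\mathcal H}\le\|\mathbf w^\perp\|\le\frac2\delta\|(\mathbf B-\mathbf I)\mathbf w\|\le\frac{2\kappa\sqrt{8N}}\delta\le\frac\epsilon2 .$$
The map $\Phi$ sends those two eigenvectors to the two leading eigenfunctions of $\mathcal K_\mu$. Together with (13), this proves (12).

*The divergence.* Return to general $v\le1$. By Gershgorin's theorem, every eigenvalue of $\mathbf K_{f,f}$ lies in $[v/2,2v]$. Thus $\|\cdot\|_*^2\le3\|\cdot\|_{\mathcal H}^2$. Applying (12) to $\boldsymbol\alpha=(\mathbf K_{f,f}+\mathbf I)^{-1}\mathbf y$ proves the first assertion.

Now take $\epsilon=1/N$ and $v=N^{-2/3}$. Since $\psi(\gamma)\le\gamma^2/4$, Lemma 1 gives
$$\mathsf{Learn}_2\le\frac3{2N}+Nv^2=O(N^{-1/3}),\qquad\mathsf{Fix}_{N-1}\ge\Delta_{N-1}\ge\frac{Nv}6=\frac{N^{1/3}}6 .$$

Finally, restriction to the horizontal axis does not increase the $*$-norm. It sends $m_{\mathbf y}$ to the one-dimensional posterior mean, and it sends $k_{(z_1,z_2)}$ to a multiple of $k_{z_1}$. So (8) also holds for any $M$ inducing points in the plane. If $M<N/4$, it gives $KL\ge\Delta_{N-1}/8\ge N^{1/3}/48$. ■
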